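# Control Regions for the Sparse Inhibition of Dynamic Movement Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks where a dynamical system must be modified in order to become globally contracting. The setting is a smooth vector field on a strictly forward invariant ball in $\mathbb R^n$. The field may be changed freely inside a given open region and nowhere else. Every forward orbit must then visit the region. We show that this condition is also sufficient once the region is supplemented by arbitrarily thin tubes around finitely many orbit arcs. For a connected region without such tubes, we prove a necessary and sufficient condition: in addition, every orbit arc with ends in the region must be deformable into it through controlled paths. The resulting modification is smooth and static if $n\ge6$, and uses $6-n$ appended states if $n\le5$. When the condition fails, continuous dynamic and time-varying controllers fail as well. Applications are given to multistable networks, to inhibition within a narrow phase window, and to the Andronov-Hopf oscillator with appended stable states.

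## 1. Introduction

Dynamic Movement Primitives (DMPs) encode motions as attractors of differential equations (Ijspeert et al., 2013). A discrete primitive settles at a goal, while a rhythmic primitive settles on a cycle. Contraction analysis (Lohmiller and Slotine, 1998) and its transverse version (Manchester and Slotine, 2014) describe these two behaviors in a common language.

Wensing and Slotine (2016) proposed to pass from one behavior to the other by a spatially-sparse change of the vector field. They stop a strongly coupled oscillator network by adding a contracting term at one oscillator, switched on near one point of its cycle. The natural dynamics carry the state to the place where control acts. A related idea underlies the control of chaos by local interventions (Ott et al., 1990). These works leave open a basic design question: *in which regions of state space can a continuous modification make the whole system contract?*

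General stabilization theory does not settle this. Asymptotic controllability yields stabilizing feedback, but that feedback may be discontinuous (Clarke et al., 1997). The criterion of Artstein (1983) asks for a smooth control Lyapunov function, whose existence is the point at issue. Topological results give necessary conditions, both local (Brockett, 1983; Coron, 1990) and global (Bhat and Bernstein, 2000; Kvalheim and Koditschek, 2022; Belabbas and Ko, 2024); see Jongeneel and Moulay (2023). We know of no earlier necessary and sufficient condition for a prescribed control region.

This paper makes two main contributions, for smooth systems on a strictly forward invariant ball with full actuation inside the region. First, any region visited by every forward orbit becomes adequate after thin tubes are added around finitely many orbit arcs. Second, a connected region is adequate as it stands exactly when it is visited by every forward orbit and passes a deformation test on orbit arcs. Here the controller is static in dimension at least six, and has at most four states otherwise. The test involves only one-parameter families of paths, whatever the dimension. No assumption is made on synchronization, coupling strength or the structure of the attractor.

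Several ingredients have a history. Deformations through trajectories were studied by Colonius et al. (2005), and spaces of trajectories by Boarotto and Lerario (2015), among others. Extending a function inward from a boundary without critical points is a problem of Blank and Laudenbach (1970) and Barannikov (1994). Our proof uses a corrugation in the spirit of Gromov (1986) and Rourke and Sanderson (2001), a decomposition into orbit arcs related to that of Katz (2017), and the cancellation theory in Milnor (1965). The main new step moves the connection between two critical points into the control region while keeping the given dynamics outside it.

The paper is organized as follows. Section 2 defines inhibiting regions and the deformation test. Section 3 states and proves the two theorems, with two constructions deferred to the appendix. Section 4 applies them to rhythmic DMPs, and Section 5 discusses their limits.

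## 2. Spatially-Sparse Modification of DMPs

### 2.1 Inhibiting Regions

For a fixed external reference, the reference, canonical and transformation systems of a DMP network form an autonomous system
$$\dot x=f(x),\qquad x\in\mathbb R^n,\quad n\ge2 .$$
Throughout, $f$ is smooth with flow $\phi_t$. The region $K\subset\mathbb R^n$ is diffeomorphic to a closed ball, and $f$ points strictly inward along $\partial K$. The *control region* is an open set $U\subset\operatorname{int}K$, and $X=K\setminus U$.

**Definition 1.** The region $U$ is *inhibiting* if there is a smooth field $g$ on $K$, equal to $f$ outside a compact subset of $U$, with an exponentially stable equilibrium in $U$ that attracts all of $K$.

It is *inhibiting with $m$ appended states* if the field $(f(x),-z)$ on $K\times\mathbb R^m$ can be changed smoothly, on a compact subset of $U\times\mathbb R^m$, so that an exponentially stable equilibrium in $U\times\mathbb R^m$ attracts every state.

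If $U$ is connected, a diffeomorphism supported in $U$ moves the equilibrium to any desired goal in $U$. The following standard fact links the definition to contraction. With appended states, it applies on compact forward invariant sets.

**Proposition 1.** A field $g$ as in Definition 1 is contracting on $K$. That is, there are a smooth metric $M(x)>0$ and a rate $\lambda>0$ with $\dot M+Dg^TM+M\,Dg\le-2\lambda M$.

*Proof.* Let $\Phi_t(x)$ be the Jacobian of the flow of $g$. All of $K$ reaches a given neighborhood of the equilibrium in bounded time. Hence $\|\Phi_T\|\le e^{-\lambda T}$ on $K$ for some $T,\lambda>0$. For $M=\int_0^Te^{2\lambda t}\Phi_t^T\Phi_t\,dt$,
$$\dot M+Dg^TM+M\,Dg+2\lambda M=e^{2\lambda T}\Phi_T^T\Phi_T-I\le0.\qquad\square$$

We compare this goal with a much weaker one.

**Definition 2.** The system can be *captured* in $U$ if there are $T>0$, a point $x_0\in U$, a compact set $K_0\subset U$ and a continuous map $u:K\times[0,T]\to\mathbb R^n$ with the following property. For each $\xi\in K$, the solution of $\dot x=f(x)+u(\xi,t)$, $x(0)=\xi$, satisfies:

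- $u(\xi,t)=0$ whenever $x(t)\notin K_0$;
- $x(T)\in U$;
- $x(t)\in U$ for all $t$ if $\xi=x_0$.

Consider any locally Lipschitz controller that acts on a compact subset of $U$ and makes an equilibrium in $U$ uniformly asymptotically stable on $K$. It may have memory, depend on time, or act on only some coordinates. Started from its rest state, it achieves capture.

### 2.2 Excursions

**Definition 3.** A *controlled strip* is a smooth map $\Delta:[0,1]^2\to K$ such that $\Delta(s,0),\Delta(s,1)\in U$ for all $s$, and $\partial_t\Delta$ is a positive multiple of $f(\Delta)$ on a neighborhood of $\Delta^{-1}(X)$. Its curves $t\mapsto\Delta(s,t)$ are *controlled paths*, and the strip *deforms* the first into the last.

A controlled path is *removable* if it can be deformed into a path lying in $U$. An *excursion* is an arc of an orbit of $f$ with both ends in $U$.

Thus a controlled path moves freely in $U$ and follows the natural dynamics elsewhere. Its ends may slide within $U$ during a deformation.

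**Remark 1.** Corners do not matter. Suppose a family of curves with ends in $U$ solves $\partial_t\Delta=a(s)f(\Delta)+v$, where $a>0$ and the initial points are continuous in $s$. Suppose $v$ is bounded, depends continuously on $s$ in $L^1$, and vanishes unless $\Delta$ lies in a compact subset of $U$. Mollifying these data changes the curves by a uniformly small amount and gives a controlled strip. An end curve that is already smooth can be kept unchanged.

## 3. Analysis of Control Regions

### 3.1 Morse Preliminaries

A field $g$ is *descending* for a Morse function $V$ if $g\cdot\nabla V<0$ away from the critical points, and each critical point has coordinates in which
$$V=\text{const}-|\xi_-|^2+|\xi_+|^2,\qquad g=(\xi_-,-\xi_+).$$
The unstable and stable manifolds $W^u(p)$ and $W^s(p)$ then have dimensions $\operatorname{ind}p$ and $n-\operatorname{ind}p$. A *slab* is a compact set $V^{-1}[c_1,c_2]$ between regular levels. We use three classical results.

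**(M1)** (Smale, 1961.) An arbitrarily small change of $g$ near the critical points makes all stable and unstable manifolds transverse. The change acts on a small sphere in each unstable manifold. Afterwards the index strictly decreases along every orbit joining two critical points.

**(M2)** (Milnor, 1965, Thm. 4.1.) Suppose a slab contains exactly two critical points and no orbit joins them. Then $V$ can be changed inside the slab so as to interchange their order, with $g$ still descending.

**(M3)** (Milnor, 1965, Thm. 5.4.) Suppose a slab contains exactly two critical points $p,q$, of indices $k+1,k$. Suppose they are joined by exactly one orbit $\gamma$, along which $W^u(p)$ and $W^s(q)$ are transverse. Then $g$ can be changed in any neighborhood of $\bar\gamma$ so that it is descending for a function that has no critical point in the slab and equals $V$ near the boundary of the slab.

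Call a field *aligned* if it is a positive multiple of $f$ on a neighborhood of $X$.

**Definition 4.** A *paired system* for $U$ consists of a Morse function $V$ on $K$ and an aligned descending field $g$ such that:

1. $V$ is constant on $\partial K$ and smaller in the interior.
2. The critical points, in strictly increasing order of $V$, are $x^*,q_1,p_1,\dots,q_l,p_l$, with $\operatorname{ind}q_i=k_i$ and $\operatorname{ind}p_i=k_i+1$.
3. Exactly one orbit $\gamma_i$ of $g$ joins $p_i$ to $q_i$, and $W^u(p_i)$, $W^s(q_i)$ are transverse along it.

Alignment forces the critical points to lie in $U$. The *connections* $\gamma_i$ may pass through $X$.

**Proposition 2.** Given a paired system for $U$, the region $U\cup O$ is inhibiting for every open $O\subset\operatorname{int}K$ containing all the $\bar\gamma_i$.

*Proof.* Apply (M3) to each pair in its own slab, changing $g$ only within $O$. This gives a function $V'$ whose only critical point is the minimum $x^*$, and a descending field $g'$. On the compact set $K\setminus(U\cup O)$, the field $g'$ is a positive multiple of $f$, so $f\cdot\nabla V'<0$ there.

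Take a cutoff $\chi$ equal to $1$ near this set and supported where $f\cdot\nabla V'<0$. Then $V'$ is a strict Lyapunov function for $\chi f+(1-\chi)g'$. Near $x^*$ this field equals $-\xi$ in Morse coordinates. $\square$

### 3.2 Inhibition up to Finitely Many Arcs

**Proposition 3.** If every forward orbit in $K$ meets $U$, there is a paired system for $U$ in which each $\bar\gamma_i$ is an excursion of $f$.

*Proof.* See Appendix A.1. $\square$

Propositions 2 and 3 give the first main result.

**Theorem 1.** Suppose every forward orbit in $K$ meets $U$. Then there are finitely many excursions such that $U\cup O$ is inhibiting for every open neighborhood $O\subset\operatorname{int}K$ of their union.

This holds in every dimension $n\ge2$, with static feedback, and $U$ need not be connected.

### 3.3 Characterization of Connected Regions

It remains to decide when the tubes $O$ can be omitted. Call a connection $\gamma_i$ *removable* if it becomes a removable path after short pieces at its two ends, lying in $U$, are cut off.

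**Proposition 4.** Let $n\ge6$. If $U$ has a paired system whose connections are all removable, then it has one whose connections all lie in $U$.

*Proof.* See Appendix A.2. $\square$

**Theorem 2.** Let $U$ be connected. The following are equivalent.

- **(a)** $U$ is inhibiting if $n\ge6$, and inhibiting with $6-n$ appended states if $n\le5$.
- **(b)** The system can be captured in $U$.
- **(c)** Every forward orbit in $K$ meets $U$, and every excursion is removable.
- **(d)** Some open set $\Sigma\subset U$ is met by every forward orbit in $K$, and every excursion with both ends in $\Sigma$ is removable.

In (d), removability still refers to $U$. The implication (d)$\Rightarrow$(a) does not require $U$ to be connected.

*Proof.* (a)$\Rightarrow$(b). Record the input along the closed-loop solution from $\xi$, starting any appended states at their equilibrium value. Attraction is uniform on compact sets, which provides $T$.

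(b)$\Rightarrow$(c). An orbit that avoids $U$ receives no input and cannot be captured. So every forward orbit meets $U$.

Now take an excursion. Since $U$ is connected, we can extend it at both ends, within $U$, to a smooth controlled path $c:[0,\ell]\to K$ from $x_0$ to $x_0$. For $r\in[0,\ell]$, let $c_r$ follow $c$ up to time $r$ and then follow the capturing solution from $c(r)$ for time $T$.

Each $c_r$ has its ends in $U$, and $c_0$ lies in $U$. The path $c_\ell$ is the given excursion with pieces in $U$ attached at its ends, and these pieces can be retracted. By Remark 1, this family shows that the excursion is removable.

(c)$\Rightarrow$(d). Take $\Sigma=U$.

(d)$\Rightarrow$(a). Let $n\ge6$. Apply Proposition 3 to $\Sigma$. The result is also a paired system for $U$. Its connections close up to excursions with ends in $\Sigma$, so they are removable. Proposition 4 moves them into $U$, and Proposition 2 applies with $O=U$.

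Let $n\le5$, and let $D$ be the open unit ball in $\mathbb R^{6-n}$. Rounding the corners of $K\times2\bar D$ gives a six-dimensional ball on whose boundary $(f,-z)$ points strictly inward. Every orbit in $K\times\mathbb R^{6-n}$ enters this ball.

Forward orbits of $f$ meet $\Sigma$ at arbitrarily late times, so forward orbits of $(f,-z)$ meet $\Sigma\times D$. An excursion with ends in $\Sigma\times D$ deforms into the slice $z=0$ by scaling $z$, and is removable there. Thus (d) holds for $\Sigma\times D\subset U\times D$, and the case $n=6$ applies. $\square$

**Remark 2.** For $n\ge6$ and connected $U$, memory and time dependence give no advantage. If they achieve even capture, a smooth static modification achieves contraction. Moreover, the proof uses removability only for the finitely many excursions supplied by Proposition 3.

## 4. Application to Rhythmic DMPs

### 4.1 Multistable Networks

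Weakly coupled or heterogeneous networks may have many coexisting gaits. Theorem 1 applies to them directly.

**Corollary 1.** Suppose every trajectory in $K$ converges to one of finitely many equilibria and periodic orbits. Take an arbitrarily small ball about each equilibrium and about one point of each periodic orbit. These balls, together with arbitrarily thin tubes around finitely many orbit arcs, form an inhibiting region.

*Proof.* Every forward orbit meets one of the balls. $\square$

### 4.2 Inhibition Within a Phase Window

Suppose a smooth complex amplitude $y:K\to\mathbb C$ satisfies
$$\dot y=\big(\alpha(x)+i\omega(x)\big)\,y,\qquad\omega>0,$$
for smooth real functions $\alpha,\omega$ on $K$. This covers an Andronov-Hopf canonical system whose growth rate and frequency receive feedback from all other states. The remaining dynamics are arbitrary and may be chaotic. Let
$$\Pi=\{x\in\operatorname{int}K:\ y(x)\in(0,\infty)\}$$
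be the hypersurface of zero phase.

**Corollary 2.** Suppose $\Pi$ is connected and $\inf_\Pi y=0$. Then, for every $\epsilon>0$, statement (a) of Theorem 2 holds for
$$U_\epsilon=\{x\in\operatorname{int}K:\ |\arg y|<\epsilon\ \text{ or }\ |y|<\epsilon\}.$$

*Proof.* One turn of the phase takes time at most $T=2\pi/\min\omega$. Let $\Sigma$ consist of the points of $\operatorname{int}K$ at which either $-\epsilon<\arg y<0$, or $|y(\phi_tx)|<\epsilon$ for all $t\in[0,T]$. This set is open and meets every forward orbit.

An excursion with $y=0$ lies in $U_\epsilon$. Any other orbit starting in $\Sigma$ stays in $U_\epsilon$ until it next meets $\Pi$. Hence an excursion with ends in $\Sigma$ either lies in $U_\epsilon$, or deforms into an arc making $j\ge1$ whole turns from $\Pi$ to $\Pi$.

Move the initial point of this arc along $\Pi$, keeping $j$ fixed. Over $j$ turns, $|y|$ grows by a factor of at most $e^{jT\max|\alpha|}$. So once the initial amplitude is small enough, the whole arc lies in $U_\epsilon$. This verifies (d). $\square$

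### 4.3 A Region That Meets Every Orbit and Fails

Consider the Andronov-Hopf oscillator with stable states appended:
$$\dot y=(1-|y|^2+i)\,y,\qquad\dot z=-z,\qquad(y,z)\in\mathbb C\times\mathbb R^{n-2},\quad n\ge3.$$
Let $K$ be the ball of radius $2$. For $0\le a\le1$, the curve
$$\Gamma_a=\{(r,\ a\,r(1-r)\,e_1):\ 0\le r\le1\}$$
joins the equilibrium to the limit cycle. Every neighborhood of $\Gamma_a$ meets every forward orbit.

**Proposition 5.** Statement (a) of Theorem 2 holds for every open neighborhood of $\Gamma_0$ in $\operatorname{int}K$. For each $a>0$ and all sufficiently small $\delta$, the system cannot be captured in the open $\delta$-neighborhood $U$ of $\Gamma_a$.

*Proof.* For $a=0$, apply Corollary 2 on the set $\{|y|\le1+\epsilon,\ |z|\le\epsilon\}$ with its corners rounded convexly. Every orbit enters this set, and its window lies within $O(\epsilon)$ of $\Gamma_0$.

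For $a>0$ we use an isolating neighborhood in the sense of Conley (1978). Let $\mathcal N$ be the closed $1/50$-neighborhood of $\Gamma_a$. We claim that, for small $\delta$, no orbit arc in $\mathcal N$ with ends in $\bar U$ touches $\partial\mathcal N$.

Otherwise, letting $\delta\to0$ gives a point of $\partial\mathcal N$ whose orbit, in each time direction, either reaches $\Gamma_a$ within $\mathcal N$ or stays in $\mathcal N$ forever. Staying forever in forward time requires $y=0$, because the limit cycle leaves $\mathcal N$. Staying forever in backward time requires $z=0$. There are three cases.

- If $y=0$, then $z\ne0$. The backward orbit neither meets $\Gamma_a$ nor stays in $\mathcal N$.
- If $y\ne0$ and $z=0$, the forward orbit must reach $\Gamma_a$ at $(1,0)$. The orbit is then the limit cycle, which leaves $\mathcal N$ between visits to $\Gamma_a$.
- If $y\ne0$ and $z\ne0$, the orbit meets $\Gamma_a$ at radii $0<r_1<r_2<1$, a whole number of turns apart. Half a turn before the second meeting, $y$ is negative, so $|y|\le1/50$. Hence $r_2\le e^\pi/50<1/2$. Then $|z|=a\,r(1-r)$ has increased, contradicting $\dot z=-z$.

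This proves the claim. It follows that a controlled path contained in $\mathcal N$ never touches $\partial\mathcal N$. In any controlled strip, the set of $s$ whose curve lies in $\mathcal N$ is therefore both open and closed. One turn of the limit cycle leaves $\mathcal N$, so it is not removable. Theorem 2 excludes capture. $\square$

**Remark 3.** In this example $K$ is contractible, every state can be steered to the origin, and the system is fully actuated there. Neither local tests nor the topology of the state space distinguish $\Gamma_a$ from $\Gamma_0$.

## 5. Discussion

Sparse inhibition requires that the natural dynamics bring every state to the control region. Theorem 1 shows that any further obstruction can be confined to finitely many orbit arcs. For a connected region, Theorem 2 identifies that obstruction exactly. Where it is present, stabilization requires a larger region or a discontinuous law, such as the switching used by Wensing and Slotine (2016).

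Several questions remain. Sufficiency assumes that all coordinates may be modified inside the region. This is natural for a DMP, whose dynamics are designed, but it does not cover actuation at a single oscillator; only necessity applies there. We have not shown that the appended states can be omitted when $n\le5$, and disconnected regions are not characterized. Finally, the proofs give no bound on the gains or on the condition number of the contraction metric.

## Appendix A. Selected Proofs

### A.1 Proof of Proposition 3

Call $V$ *good* at a point if $f\cdot\nabla V<0$ there. We cover $X$ by families of orbit arcs and make $V$ good on these families in turn.

**Step 1: Columns.** By compactness, there are $T>0$ and a smooth $b\ge0$, compactly supported in $U$, with $\int_0^Tb(\phi_sx)\,ds\ge1$ for all $x\in K$. Take a smooth $\theta$ with $\theta(0)=1$ and $\theta=0$ on $[1,\infty)$, and set
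$$\tau(x)=-\int_0^\infty\theta\Big(\int_0^tb(\phi_sx)\,ds\Big)\,dt .$$
Differentiating along the flow gives $f\cdot\nabla\tau=1$ on $N=K\setminus\operatorname{supp}b$, which is a neighborhood of $X$.

In a thin collar of points $\phi_s(y)$ with $y\in\partial K$, subtract $\mu(s)\big(\tau(y)-\min_{\partial K}\tau\big)$, where $\mu$ decreases from $1$ to $0$. Now $\tau$ is constant on $\partial K$ and still increases strictly along orbits in $N$.

A *box* is a subset of $N$ swept out by following orbits from a closed $(n-1)$-disc in a level of $\tau$, over a closed interval of values of $\tau$. Cover $X$ by the interiors, relative to $K$, of finitely many boxes, each either disjoint from $\partial K$ or starting on it. Let $X'$ be the union of these boxes.

A *column* is a maximal orbit arc in $X'$. Its *type* is the set $A$ of boxes it meets. It is a *wall* if it meets the lateral face of a box. A column crosses each of its boxes once, from end to end, so the range of $\tau$ on it depends only on $A$. We need three observations.

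1. A limit of columns of type $A$ lies in a column whose type contains $A$. If that type equals $A$, the limit is the whole column. A limit of walls lies in a wall.
2. Near a column that is not a wall, orbits cross the same boxes away from their lateral faces. By 1 they form columns of the same type, which are not walls.
3. The walls of one type cross a level of $\tau$ in a set with nowhere dense closure. Indeed, that closure lies in the hypersurfaces obtained by flowing the lateral faces.

A *family* consists of all walls of one type, or of all other columns of one type. We treat the wall families first, in order of decreasing $|A|$. We then treat all remaining families at once. If $F$ is a current family and $Y$ is the union of the families from earlier stages, then $Y$ and $Y\cup F$ are compact by 1 and 2.

**Step 2: Treating a family.** Start with a Morse function $V$ that is constant and maximal on $\partial K$, and whose only critical point is a minimum $x^*$ with $b(x^*)>0$. It is good near $\partial K$. All changes below are supported in $N\setminus\partial K$.

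Suppose inductively that $V$ is good on $Y$ and that $x^*$ is its only critical point. Use flow coordinates $(y,\tau)$, where $y$ lies in a level $S$ of $\tau$, and write $F=e\times I$ with $e\subset S$. Shift $\tau$ so that $S=\{\tau=0\}$ and $0$ is interior to $I$.

Assume first that the columns of $F$ do not start on $\partial K$. After a small perturbation of $V$, the function $h=V|_S$ is Morse near $\bar e$. For a wall family, observation 3 lets us also assume that $h$ has no critical point on $\bar e$. Call $y\in e$ *wrong* if
$$dh(y)=0,\qquad\partial_\tau V(y,0)>0 .$$
Wrong points occur only at the last stage, and there are finitely many. We may assume that $V$ has distinct values at them.

Let $e_0\subset e$ index the columns on which $V$ is not everywhere good. It is compact, because $Y\cup F$ is compact and $V$ is good on $Y$. Choose relatively compact neighborhoods $O_0,O_1$ of $e_0$ in $S$ with $\bar O_0\subset O_1$, and an interval $J$ slightly larger than $I$. Take them so small that the cylinder $\bar O_1\times J$ lies in $N$ and misses $Y$. In addition:

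- For a wall family, $\bar O_1$ contains no critical point of $h$.
- At the last stage, $\bar O_1\subset e$, and the cylinders are pairwise disjoint and meet $X'$ only in their own families.

Near each wrong point, choose Morse coordinates for $h$ and reparametrize $\tau$ along the columns so that
$$V=V_0-|y_-|^2+|y_+|^2+\tau$$
on a neighborhood of a model box $B=\{|y|\le r,\ |\tau|\le r\}\subset O_0\times I$.

Fix $C>1$ exceeding $|\partial_\tau V|$ on the cylinder, and a cutoff $\lambda(y)$ supported in $O_1$ and equal to $1$ on $\bar O_0$. For small $\delta>0$, choose an odd, compactly supported $\psi$ with $\psi'(0)=1$ and $\psi'\ge-\delta$. Require that $\psi'=1/C$ at exactly two points $\pm t_1$, and that $\psi''\ne0$ there. For small $\epsilon>0$, set
$$\hat V=V-C\lambda(y)\,\epsilon\,\psi(\tau/\epsilon).$$
Where $\hat V\neq V$, we have $d_y\hat V=dh+O(\epsilon)$. Everywhere on the cylinder, $\partial_\tau\hat V\le\partial_\tau V+C\delta$.

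New critical points can therefore occur only near critical points of $h$. At such a point $\partial_\tau V\ne0$. If this derivative is negative, a small $\delta$ rules out critical points nearby. At a wrong point,
$$\hat V=V_0-|y_-|^2+|y_+|^2+\omega(\tau),\qquad\omega(\tau)=\tau-C\epsilon\,\psi(\tau/\epsilon).$$
This function has exactly two critical points, $p=(0,-\epsilon t_1)$ and $q=(0,\epsilon t_1)$. Their indices are $k+1$ and $k$, where $k=\dim y_-$. Their values satisfy $\hat V(p)>\hat V(q)$ and equal $V_0+O(\epsilon)$.

For small $\delta$, the function $\hat V$ remains good on the compact set of columns over $e\cap(\bar O_1\setminus O_0)$. So the columns of $F$ on which $\hat V$ is not everywhere good lie over a compact set $e_1\subset O_0$. By the choice of $C$, the function $\hat V$ is good on $\bar O_0\times[-\eta,\eta]$ for some $\eta<\epsilon t_1/2$.

Choose a diffeomorphism $\sigma$ supported in $O_0\times J$ that preserves $y$ and is increasing in $\tau$. Require it to map $I$ into $I$ over every $y$, and into $[-\eta,\eta]$ over $e_1$. Then $\hat V\circ\sigma$ is good on $Y\cup F$. It replaces $V$.

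If the columns of $F$ start on $\partial K$, no corrugation is needed. Choose $\sigma$ equal to the identity near $\partial K$, compressing the columns over $e_0$ into the collar where $V$ is already good.

**Step 3: The connections.** The wall stages create no critical points. After the last stage, $V$ is good on $X'$ and has one pair $(p,q)$ for each wrong point. For small $\epsilon$, the pairs occupy disjoint slabs strictly between $V(x^*)$ and $V|_{\partial K}$.

We construct $g$ in the coordinates used before the last pullback by $\sigma$. On each model box $B$, put
$$g=\big(\beta(\tau)y_-,\ -\beta(\tau)y_+,\ \nu(\tau)\big).$$
Here $\nu$ is descending for $\omega$, and $\beta\ge0$ vanishes for $|\tau|\le\epsilon t_1/2$ and equals $1$ near $\pm\epsilon t_1$. Since $\sigma(X')\cap B\subset\{|\tau|\le\eta\}$, this field is a positive multiple of $f$ near $\sigma(X')\cap B$. A partition of unity extends it to a descending field with that property near all of $\sigma(X')$.

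An orbit leaving $p$ has $y_+=0$ while it remains in $B$. If it exits $B$, it does so with $\hat V\le V_0-\min(r,r^2)+O(\epsilon)<\hat V(q)$, and cannot later reach $q$. Inside $B$, convergence to $q$ forces $y_-=0$.

The unique connection is therefore the segment $y=0$. Along it, $W^u(p)=\{y_+=0\}$ and $W^s(q)=\{y_-=0\}$ are transverse. Its closure pulls back under $\sigma$ to an arc of an $f$-orbit with ends outside $X'$, hence in $U$. $\square$

### A.2 Proof of Proposition 4

**Step 1: Sorting the pairs.** Apply (M1), with changes supported in $U$. Each connection is a transverse intersection of compact spheres in a level between $q_i$ and $p_i$. It therefore stays unique and varies through controlled paths, so it stays removable.

Call a pair *low* if $k_i\le n-4$, and *high* otherwise. No orbit runs from a point of a low pair to a point of a high pair, since the index would not decrease. By repeated use of (M2), place all low pairs below all high pairs, preserving the order within each group.

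Let $L$ be a regular level above $x^*$ that separates the two groups. Applying (M3) to the high pairs shows that $L\cong\partial K\cong S^{n-1}$. Set
$$\mathcal A=\{x^*\}\ \cup\bigcup_{c\text{ in a low pair}}W^u(c)\ \cup\bigcup_{c\text{ in a high pair}}W^s(c).$$
Since $n\ge6$, this is a finite union of manifolds of dimension at most $n-3$. It contains every $\bar\gamma_i$. Every point outside $\mathcal A$ lies on a $g$-orbit that crosses $L$ exactly once.

We now move one connection $\gamma$ into $U$, leaving the other connections unchanged and the pairs sorted. Repeating this proves the proposition.

**Step 2: A strip.** Let $\gamma_0$ be a removable compact subarc of $\gamma$ whose omitted ends lie in $U$. In the level of $V$ through its initial point, choose a short embedded curve that starts at that point and otherwise misses $\mathcal A$. Almost every ray in a chart will do.

Flow this curve by $g$ for the duration of $\gamma_0$. This gives an embedded controlled strip. Prolong the strip by a deformation of its last curve into $U$. We obtain a controlled strip $\Delta$ and a number $s_0\in(0,1)$ such that $\Delta(0,\cdot)=\gamma_0$, the curve $\Delta(1,\cdot)$ lies in $U$, and the part $s\le s_0$ consists of these $g$-arcs.

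Choose a closed set $Z\subset[0,1]^2$ on which $\partial_t\Delta$ is a positive multiple of $g(\Delta)$. Take it to contain $\{s\le s_0\}$, and to contain $\Delta^{-1}(X)$ in its interior. Write $Z=\{\rho=0\}$ with $\rho\ge0$ smooth.

The two perturbations below preserve tangency to $g$ on $Z$ and fix the part $s\le s_0$. Being small, they also keep $\Delta^{-1}(X)$ in the interior of $Z$, and keep the edges $t=0$, $t=1$, $s=1$ in $U$.

**Step 3: General position.** Let $\kappa(s)$ be smooth, zero for $s\le s_0$, with $\kappa'>0$ for $s>s_0$. Write
$$\partial_t\Delta=a(s,t)\,g(\Delta)+v(s,t),\qquad a>0,\quad v|_Z=0 .$$
Solve this equation again with initial values $\Delta(s,0)+\kappa(s)c$, for small $c\in\mathbb R^n$. For $s>s_0$, the solution at $(s,t)$ is a local diffeomorphism as a function of $c$. Since $2+(n-3)<n$, Sard's theorem provides $c$ for which the new strip misses $\mathcal A$ whenever $s>0$.

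For $s>0$ we can now describe $\Delta(s,t)$ by a point $y(s,t)\in L$ and a $g$-flow time $\vartheta(s,t)$. On $Z$ we have $\partial_ty=0$ and $\partial_t\vartheta>0$. The map $y$ misses a point of $L$, so stereographic projection lets us regard it as taking values in $\mathbb R^{n-1}$. Put
$$Q(s,t)=\kappa(s)\Big(1,\ \int_0^t\rho(s,r)\,dr\Big)\in\mathbb R^2 .$$
Keeping $\vartheta$, replace $y$ by $y+PQ$, where $P$ is a small $(n-1)\times2$ matrix.

Pairs of parameter points form a four-dimensional set, and unit tangent vectors form a three-dimensional set. Since $n-1\ge5$, Sard's theorem shows that for almost every $P$:

- $y$ takes different values at any two points where $Q$ does;
- $dy$ is nonzero on every tangent vector on which $dQ$ is nonzero.

For $0<s\le s_0$, distinct values of $s$ already give distinct orbits, and $\partial_sy\ne0$. It follows that, for $s>0$, two parameter points have the same $y$ only if they are joined by a segment in $Z$ with $s$ constant. Also, $dy$ vanishes only on multiples of $\partial_t$ at points of $Z$.

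Hence $\Delta$ is an embedding, and it meets $\mathcal A$ exactly in $\gamma_0$. Let $\Delta_1$ be its part with $s\ge s_0$. Each $g$-orbit meets $\Delta_1$ in a connected set, possibly empty. Wherever $g$ is tangent to $\Delta_1$, it is a positive multiple of $\partial_t\Delta$.

**Step 4: Making the curves of the strip into orbits.** Let $R=V^{-1}[c_1,c_2]$ be a slab about $L$ without critical points. We first stretch it to contain $\Delta_1$.

Take a function $\nu(V)$ that is positive below $L$, negative between $L$ and $\partial K$, zero on $L$ and $\partial K$, and equal to $\pm1$ near the critical values. The backward flow of $\nu(V)g$ carries each compact subset of $\operatorname{int}K\setminus\mathcal A$ into $\operatorname{int}R$. Compose $V$ with a long-time map of this backward flow. That map preserves the oriented $g$-orbits and commutes with $g$ near the critical points. So $g$ remains descending, and now $\Delta_1\subset\operatorname{int}R$.

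Choose $m:[0,1]\to(c_1,c_2)$ with $m'<0$. Near each point of $\Delta_1$, the function $\Delta(s,t)\mapsto m(t)$ has an extension that decreases strictly along $g$. If $g$ is not tangent there, prescribe the derivative along $g$; if it is tangent, any extension works. A partition of unity gives one such extension $G$ on a neighborhood of $\Delta_1$.

The flow identifies $R$ with $L\times[c_1,c_2]$, and each orbit meets $\Delta_1$ in at most one compact interval. Over a small open subset of $L$, we can therefore continue $G$ from a neighborhood of $\Delta_1$ to a function that decreases strictly along $g$ and equals $V$ near both ends of the slab. Over open sets whose orbits miss $\Delta_1$, use $V$ itself.

Glue these functions by a partition of unity on $L$. This yields a function $V'$, equal to $V$ near $\partial R$ and outside $R$, with
$$g\cdot\nabla V'<0\ \text{ on }R,\qquad V'(\Delta(s,t))=m(t)\ \text{ for }s\ge s_0 .$$

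Extend $\partial_t\Delta$ to a field $\zeta$ near the strip that is a positive multiple of $f$ near $X$. This is possible locally, because the strip is controlled and embedded, and hence globally by a partition of unity. Near $\Delta_1$ we have $\zeta\cdot\nabla V'<0$.

Let $\chi$ be a cutoff equal to $1$ on $\Delta_1$ and supported in such a neighborhood inside $\operatorname{int}R$. Put
$$g'=(1-\chi)g+\chi\zeta .$$
This field is aligned and descending for $V'$, and every curve of the strip is an arc of a $g'$-orbit. All pairs and their connections lie outside $R$. Thus $(V',g')$ is a sorted paired system with the same connections as before.

**Step 5: Sliding the connection.** Thicken the edge $\Delta(\cdot,0)$ to a thin hypersurface $H$ transverse to $g'$. The embedded strip then lies in an embedded flow box $H\times[0,1]$, with $\Delta(s,t)=(\Delta(s,0),t)$, in which $g'$ is a positive multiple of $\partial_t$.

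Take $H$ thin enough that the box misses the critical points and the other connections, and meets $\gamma$ only in $\gamma_0$. For small $\delta$, we may also assume that the end pieces $t\le2\delta$ and $t\ge1-2\delta$ lie in $U$.

Let $h_\mu$, $0\le\mu\le1$, be a compactly supported isotopy of $H$, starting at the identity, with $h_\mu(\Delta(0,0))=\Delta(\mu,0)$. Choose $\mu(t)\in[0,1]$ equal to $0$ near $t=0,1$ and equal to $1$ on $[\delta,1-\delta]$. Define
$$\sigma(x,t)=\big(h_{\mu(t)}(x),\,t\big)$$
in the box, and let $\sigma$ be the identity elsewhere.

Away from the end pieces, $\sigma$ preserves the direction of $g'$. Hence $\sigma_*g'$ is aligned, and $(V'\circ\sigma^{-1},\sigma_*g')$ is again a sorted paired system.

Its connection $\sigma(\gamma)$ consists of the omitted ends of $\gamma$ and the curve $t\mapsto\Delta(\mu(t),t)$. Each point of that curve lies on the edge $s=1$ or in an end piece of the box. Thus $\sigma(\gamma)\subset U$, and the other connections are unchanged. $\square$
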